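\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem, natbib}
\usepackage[margin=1.2in]{geometry}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Size-Free Uniqueness of Equilibria in Interactive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the network equation $x=f(xW+\e)$ without contraction. The interaction functions are increasing, non-expansive and uniformly bounded. The sensitivity matrix may be signed and asymmetric, provided that its symmetric part has no eigenvalue above one and its absolute row sums are bounded. If the shocks have a log-Lipschitz density, we show that the set of all equilibria obtainable by altering the shocks by $\eta$ per agent on average has expected mean-square diameter at most $K\sqrt\eta$, where $K$ does not depend on the number of agents. The alteration may be chosen after the shocks are observed. The exponent is optimal, Gaussian shocks give the same bound up to a factor $\eta^{-o(1)}$, and absolute continuity alone gives no such bound. Under the same assumptions we obtain size-free comparative statics, a unique stationary equilibrium on homogeneous infinite lattices with i.i.d.\ shocks, and a bound on the impact of key players.

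\vspace{1em}
\noindent\textit{Keywords:} Network, Equilibrium, Uniqueness, Large Economy, Key Player
\end{abstract}

\maketitle

\section{Introduction}

Network models explain how disturbances to single banks, sectors or individuals add up to systemic events \citep{EN01, ACOT12, AOT15}. Many of them are instances of one equation, $x=f(xW+\e)$, in which $W$ records the links, $f$ the agents' responses and $\e$ the shocks \citep{AOT16}. Simulation, comparative statics and the measurement of systemic risk all rely on this equation to determine the state $x$.

When the network is not a contraction, uniqueness comes from the shocks. \citet{Yeh22} proves that the equilibrium is unique almost surely if $f$ is increasing, non-expansive and bounded, $W$ is non-negative with spectral radius one, and the shocks are absolutely continuous. The reason is that multiplicity requires the shocks to balance exactly, as in $\sum_i\e_i=0$. In a large economy, however, centered independent shocks always balance approximately. On the complete network with small uniform shocks, a change of order $n^{-1/2}$ in the shock of each of the $n$ agents moves the almost surely unique equilibrium from near the top of its range to near the bottom (Example~\ref{ex:complete}).

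We therefore ask: when do the shocks select an equilibrium with a margin that does not shrink as the network grows? The main contribution of this paper is an answer for a broad class of non-contracting networks. Let the interaction functions be increasing and non-expansive with values in $[0,1]$. Let $vWv^\top\le vv^\top$ for all $v$, and let each agent's total influence be at most $L$. Let the logarithm of the density of the shocks be $\kappa$-Lipschitz in each coordinate. Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
\E\,\sup_{y,y'}\ \frac1n\sum_{i=1}^n (y_i-y_i')^2\le K(\kappa,L)\sqrt\eta ,
\end{equation}
where $y,y'$ range over the equilibria of all shock vectors that differ from $\e$ by at most $\eta$ per agent on average. The constant is the same for all $n$ and for all networks in the class. Links may mix complements and substitutes, and $I-W$ may have a kernel of dimension proportional to $n$.

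The exponent in \eqref{eq:intro} is optimal. The bound fails if the shocks are merely absolutely continuous, if influence is unbounded, or if the condition on $W$ is relaxed by any factor greater than one. It can fail even when the spectral radius of $W$ is zero, so the spectral radius does not decide the question for large networks.

Under the assumptions of \eqref{eq:intro}, small errors in $f$, $W$ and $\e$ have small effects per capita, and no group of $o(n)$ agents is systemically important. On a homogeneous infinite lattice of any dimension with i.i.d.\ shocks, there is exactly one stationary equilibrium. With one further condition in each case, equilibrium states are determined locally and aggregate volatility vanishes.

\subsubsection*{Related Literature}
For non-negative networks with bounded identity maps, \citet{MCF22} characterize uniqueness and show that the equilibrium jumps when the shocks cross certain null sets. Under our assumptions, \eqref{eq:intro} bounds the combined per capita effect of all jumps near a typical shock. For network games, \citet{BKD14} and \citet{PO19} prove uniqueness under strict spectral inequalities. The stability constants obtained from such inequalities diverge at the boundary, which is the case treated here. \citet{AW26} study local limits of the model for substochastic matrices, one sufficient condition being a contraction modulus uniform in $n$.

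For fixed $n$, almost sure uniqueness in our class follows from the classical fact that monotone operators are single-valued almost everywhere \citep{Mignot76}. Smoothed analysis gives quantitative statements with constants polynomial in the dimension \citep{ST04, AS24}. The size-free property is closer to the asymptotic essential uniqueness that \citet{Aldous01} proved for random assignment, and to the rounding of phase transitions by random fields in low dimensions \citep{AW90}. It does not follow from convexity and noise alone. The zero-temperature random field Ising model is a randomly perturbed convex problem, yet it has two ground states in dimension three when the noise is weak \citep{Imbrie85}. We know of no earlier bound of the form \eqref{eq:intro}, with any modulus, for signed non-contracting networks.

The proof uses the random sampling idea of \citet{CS89}, in the form of the set-pair inequality of \citet{Tuza87}. It also uses the idea of controlling a data-dependent choice by the information it carries \citep{RZ16}.

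\subsubsection*{Outline}
Section~\ref{sec:model} presents the model and examples. Section~\ref{sec:unique} states the main theorem and treats infinite lattices. Section~\ref{sec:statics} gives the comparative statics and examines the assumptions. Section~\ref{sec:key} concerns key players. Proofs are in the Appendix.

\section{General Model}\label{sec:model}

\subsection*{Notation and Preliminary}
Vectors are row vectors, $\ip ab=ab^\top$, and $\|a\|$ is the Euclidean norm. For $a\in\R^n$ and $p\ge1$, the \emph{per capita norm} is
\[
[a]_p=\Big(\frac1n\sum_i|a_i|^p\Big)^{1/p},
\]
and $\bar a=n^{-1}\sum_ia_i$. We write $\mathbf 1$ for the vector of ones and $r(W)$ for the spectral radius. Increasing means non-decreasing, and non-expansive means $1$-Lipschitz. The \emph{bounded identity map} is $z\mapsto\min\{\max\{z,0\},1\}$. A standard Laplace variable has density $\frac12\exp(-|s|)$. The letter $C$ denotes absolute constants, which may change from line to line.

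\subsection{Model}
We use the model of \citet{AOT16} and \citet{Yeh22}. There are agents $N=\{1,\dots,n\}$, whose states satisfy
\begin{equation}\label{eq:model}
x_j=f_j\Big(\sum_i x_iw_{ij}+\e_j\Big),\qquad j\in N.
\end{equation}
Here $f_j$ is the \emph{interaction function}, $W=(w_{ij})$ is the \emph{sensitivity matrix}, and $\e$ is the random vector of shocks. In vector form, $x=f(xW+\e)$.

\subsection{Network Examples}\label{sec:examples}

\subsubsection{Financial Networks}
In the clearing model of \citet{EN01} with senior liabilities, $x_j$ is the payment of bank $j$ and $W$ is the relative liability matrix. In the regular networks of \citet{AOT15}, all banks have the same total interbank claims and liabilities, which we normalize to one. Then $f_j$ is the bounded identity map and $W$ is doubly stochastic, so $vWv^\top\le vv^\top$.

\subsubsection{Network Games}
Let $w_{jj}=0$, and let player $j$ choose $x_j\in[0,1]$ to maximize
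\[
b_j(x_j)-\tfrac12x_j^2+x_j\Big(\sum_ix_iw_{ij}+\e_j\Big),
\]
where $b_j$ is continuous and concave. The best reply $f_j(z)=\arg\max_{s\in[0,1]}\{b_j(s)-s^2/2+sz\}$ is increasing and non-expansive, and the Nash equilibria solve \eqref{eq:model}. If $W=-\lambda G$ with $\lambda>0$ and $G$ a symmetric adjacency matrix, then $vWv^\top\le vv^\top$ means $\lambda|\lambda_{\min}(G)|\le1$. This is the condition of \citet{BKD14} with equality allowed.

\subsubsection{Zero-Sum Interactions}
Drop the quadratic cost in the previous game, and let the weights form an antisymmetric matrix $A$. The Nash equilibria solve \eqref{eq:model} with the same $f_j$ and $W=I+A$. Here $vWv^\top=vv^\top$ for every $v$.

\subsection{Equilibrium}
An \emph{equilibrium} for the shock $\e$ is a solution of \eqref{eq:model}. We measure how well it is determined as follows.

\begin{definition}
Let $\mathcal E_p(\eta)$ be the set of all $y$ such that $y=f(yW+\e+\delta)$ for some $\delta\in\R^n$ with $[\delta]_p\le\eta$. The \emph{indeterminacy} at tolerance $\eta$ is
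\[
\Delta_p(\eta)=\sup\big\{[y-y']_2^2:\ y,y'\in\mathcal E_p(\eta)\big\}.
\]
\end{definition}

Both objects depend on the realized shock, and so may the alteration $\delta$. Almost sure uniqueness says that $\E\Delta_p(0)=0$. We seek a bound on $\E\Delta_p(\eta)$ that tends to zero with $\eta$ uniformly in $n$.

\section{Existence and Uniqueness}\label{sec:unique}

We impose one assumption on the network and one on the shocks.

\begin{assumption}[Non-amplifying]\label{as:net}
$f$ and $W$ satisfy
\begin{enumerate}
\item each $f_i$ is increasing and non-expansive, with values in $[0,1]$;
\item $vWv^\top\le vv^\top$ for all $v\in\R^n$; and
\item $\sum_j|w_{ij}|\le L$ for all $i$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Diffuse shocks]\label{as:shock}
$\e$ has a positive density $\rho$ such that
\[
|\log\rho(a)-\log\rho(b)|\le\kappa\sum_i|a_i-b_i|\qquad\text{for all }a,b\in\R^n.
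\]
\end{assumption}

The range $[0,1]$ is a choice of units. Assumption~\ref{as:shock} holds for independent Laplace, logistic or Student shocks with a common scale and shape and arbitrary locations. It is preserved when an independent random vector is added, so correlated and discrete components are allowed. Under Assumption~\ref{as:net}, Brouwer's theorem gives an equilibrium for every shock. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:net} hold and let $1\le p\le2$.
\begin{enumerate}
\item Under Assumption~\ref{as:shock}, for every $\eta>0$,
\begin{equation}\label{eq:main}
\E\Delta_p(\eta)\le C\exp\big(2\kappa(L+2)\big)\,\eta^{p/(p+1)}.
\end{equation}
\item Suppose instead that $\e$ is the sum of an arbitrary random vector and an independent $\mathcal N(0,\sigma^2I)$ vector, with $\sigma>0$. Then \eqref{eq:main} holds for $0<\eta\le1/2$ with $\kappa=\sigma^{-1}\sqrt{2\log(1/\eta)}$.
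\end{enumerate}
\end{theorem}

The case $p=1$ is \eqref{eq:intro}. For $p=2$, an alteration of root-mean-square size $\eta$ moves the equilibrium by order at most $\eta^{1/3}$. Letting $\eta\to0$ gives almost sure uniqueness, and we write $x^*$ for the equilibrium.

\begin{remark}
Let $W$ be non-negative and irreducible with $r(W)=1$, and let $\pi$ and $\pi'$ be its left and right Perron vectors. Multiplying the state of agent $i$ by $\sqrt{\pi_i'/\pi_i}$ makes the two Perron vectors equal, so Assumption~\ref{as:net}(ii) holds in the new units. The resulting constant depends on the spread of these factors. Thus the theorem does not give one constant for all stochastic matrices, although it does for all doubly stochastic ones.
\end{remark}

Since \eqref{eq:main} does not involve $n$, it passes to infinite economies, where no argument based on Lebesgue null sets is available. For $N=\Z^d$, a \emph{stationary equilibrium} is a random field $x$ that solves \eqref{eq:model} almost surely and for which the law of $(x,\e)$ is translation invariant. A priori, it may depend on sunspots as well as on $\e$.

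\begin{proposition}\label{prop:lattice}
Let $N=\Z^d$, let the agents share one interaction function satisfying Assumption~\ref{as:net}(i), and let $w_{ij}=w(j-i)$, where
\[
\sum_k|w(k)|<\infty\qquad\text{and}\qquad\sum_kw(k)\cos\ip kt\le1\quad\text{for all }t\in\R^d.
\]
Let the shocks be i.i.d., with a density that is Gaussian or has a Lipschitz logarithm.
\begin{enumerate}
\item Almost surely, every two equilibria $x,y$ satisfy
\[
\lim_{m\to\infty}m^{-d}\sum_{i\in[-m,m]^d}(x_i-y_i)^2=0.
\]
\item There is exactly one stationary equilibrium, and it is a measurable function of the shocks.
\end{enumerate}
\end{proposition}

\section{Comparative Statics and Tightness}\label{sec:statics}

In the corollaries below, $K$ denotes constants that depend only on $\kappa$ and $L$.

\subsection{Comparative Statics}
The first corollary shows that a small residual certifies a small error.

\begin{corollary}\label{cor:statics}
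Let Assumptions~\ref{as:net} and~\ref{as:shock} hold. Let $\mathcal Y(\eta)$ be the set of $y\in[0,1]^n$ with $[y-f(yW+\e)]_1\le\eta$. Then
\[
\E\sup_{y\in\mathcal Y(\eta)}[y-x^*]_2^2\le K\sqrt\eta .
\]
The set $\mathcal Y(\eta)$ contains every equilibrium of every network $(f',W',\e')$ such that $f'$ takes values in $[0,1]^n$ and
\[
\frac1n\sum_j\Big(\sup_z|f_j'(z)-f_j(z)|+\sum_i|w_{ij}'-w_{ij}|+|\e_j'-\e_j|\Big)\le\eta .
\]
\end{corollary}

The second network need not satisfy our assumptions. It may have small discontinuities from bankruptcy costs, or a spectral radius slightly above one. It can then have many equilibria, but they are all close to $x^*$ per capita.

\subsection{Locality and Aggregate Volatility}
Two familiar consequences of contraction also survive.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{as:net} and~\ref{as:shock} hold.
\begin{enumerate}
\item Suppose that the absolute column sums of $W$ are also at most $L$. For each integer $t\ge2$ there is a vector $x^{(t)}$ with
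\[
\E[x^{(t)}-x^*]_2^2\le K\Big(\frac{\log t}{t}\Big)^{1/3},
\]
where $x^{(t)}_j$ depends only on the data of agents within $t$ links of $j$.
\item Suppose that $\operatorname{Var}F(\e)\le\sigma^2$ for every $1$-Lipschitz $F$ on Euclidean $\R^n$. Then $\operatorname{Var}(\bar x^*)\le(K+2\sigma^2)n^{-1/4}$.
\end{enumerate}
\end{corollary}

By the Poincar\'e inequality, the condition in (ii) holds for i.i.d.\ Laplace or logistic shocks, with $\sigma$ independent of $n$. We do not claim that these two rates are optimal.

\subsection{Tightness of Conditions}
In the following examples, every $f_i$ is the bounded identity map.

\begin{example}[The exponent]\label{ex:pairs}
Take $n/2$ disjoint copies of the two-agent network in \citet{Yeh22}, so that $w_{ij}=w_{ji}=1$ within each pair. Let the shocks be i.i.d.\ standard Laplace, and let $0<h\le1$. Call a pair balanced if $|\e_i|\le1/2$ and $|\e_i+\e_j|\le h$. This has probability between $ch$ and $h$, for an absolute $c>0$.

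In each balanced pair put $\delta_j=-(\e_i+\e_j)$, and set all other entries of $\delta$ to zero. Then $(x_i,x_j)=(s+\e_i,s)$ solves the altered equations for all $s$ in an interval of length at least $1/2$. By the law of large numbers, $[\delta]_p^p\le h^{p+1}$ with probability tending to one. For $\eta=h^{(p+1)/p}$ we get
\[
\liminf_{n\to\infty}\E\Delta_p(\eta)\ge\tfrac c4\,\eta^{p/(p+1)}.
\]
So the exponent in \eqref{eq:main} is optimal for every $p\in[1,2]$. \qed
\end{example}

\begin{example}[Diffuse shocks and bounded influence]\label{ex:complete}
Let $J$ be the matrix of ones and $W=I-a(I-J/n)$ with $a>0$, so that Assumption~\ref{as:net}(ii) holds. If $\max_i|\e_i|\le a/8$, then
\[
y=s\mathbf 1+(\e-\bar\e\mathbf 1)/a
\]
is an equilibrium for the shock $\e-\bar\e\mathbf 1$ whenever $s\in[1/4,3/4]$. If also $|\bar\e|\le\eta$, then $\Delta_p(\eta)\ge1/4$. For fixed $\eta>0$, both conditions hold with probability tending to one in each of two cases.

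First, take $a=1$ and i.i.d.\ shocks uniform on $[-1/8,1/8]$. This is the complete network. It satisfies the hypotheses of \citet{Yeh22}, and among ours only Assumption~\ref{as:shock} fails. Since $\sum_j(\bar x^*+\e_j-x_j^*)=n\bar\e$, we have $\bar x^*\ge7/8$ when $\bar\e>0$ and $\bar x^*\le1/8$ when $\bar\e<0$. Aggregate volatility therefore does not vanish.

Second, take $a=n$ and i.i.d.\ standard Laplace shocks. Only the uniform bound in Assumption~\ref{as:net}(iii) fails.

The example also explains the constant in \eqref{eq:main}. Take $a=1$ and i.i.d.\ Laplace shocks of scale $1/\kappa$, with $\kappa\ge2$. For large $n$, deleting the shocks larger than $1/8$ in absolute value and recentering costs less than $\exp(-\kappa/8)$ per agent. Hence for $p=1$ the constant is at least $\frac14\exp(\kappa/16)$. \qed
\end{example}

\begin{example}[The spectral condition]\label{ex:layers}
Fix $\lambda>0$ and arrange $n=k^2$ agents in $k$ layers of size $k$. Put $w_{ij}=(1+\lambda)/k$ if $j$ is in the layer after $i$, and $w_{ij}=0$ otherwise. Then $r(W)=0$ and $vWv^\top\le(1+\lambda)vv^\top$. Let the shocks be i.i.d.\ Laplace with mean $-\lambda/2$, and put $F(m)=\E f_1((1+\lambda)m+\e_1)$.

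If the scale of the shocks is small, then $F(3/4)>3/4$. So $F$ has a fixed point $m^+>3/4$ and, by symmetry, a fixed point $m^-<1/4$. The vectors $y^\pm=f((1+\lambda)m^\pm\mathbf 1+\e)$ are equilibria for the alterations $\delta^\pm=(1+\lambda)m^\pm\mathbf 1-y^\pm W$. These alterations are bounded on the first layer and have mean square $O(1/k)$ on the others. Hence, for every $\eta>0$, $\Delta_p(\eta)\ge1/4$ with probability tending to one. \qed
\end{example}

\section{Key Player}\label{sec:key}

A key player is an agent whose removal changes aggregate activity the most \citep{BCZ06}. Measures based on a Leontief inverse, such as that of \citet{Yeh22}, can diverge as the spectral radius approaches one. Theorem~\ref{thm:main} bounds the actual impact.

To remove a group of agents, replace their interaction functions by zero. Let $\mathcal I_k$ be the largest value of $|\bar y-\bar x^*|$ over all groups of at most $k$ agents and all equilibria $y$ of the resulting network. The group may depend on the realized shocks.

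\begin{corollary}\label{cor:key}
Under Assumptions~\ref{as:net} and~\ref{as:shock}, $\E\,\mathcal I_k\le K(k/n)^{1/4}$.
\end{corollary}

Thus, in a non-amplifying network with diffuse shocks, a small group cannot become systemically important through indirect links, even when $r(W)=1$.

\section{Conclusion}

Almost sure uniqueness does not ensure that the equilibrium of a large network is well determined. For non-amplifying networks with diffuse shocks, we have shown that it is, at an optimal rate that is independent of the size of the network. We leave open whether the factor $\eta^{-o(1)}$ for Gaussian shocks is needed, and whether infinite lattices can have additional, non-stationary equilibria.

\appendix

\section{Intuition of the Proof}

Take bounded identity maps, and suppose that the equilibrium can move a long way in a direction $e$ at almost no cost. Then almost none of the moving agents is pushed against a bound. Under diffuse shocks, however, an unconstrained agent has a fair chance of being anywhere in her range. For a given $e$, it is exponentially unlikely that all of them have room to move.

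The difficulty is that $e$ depends on the agents' positions. For a fixed alteration, it does not depend on the positions of those who stay within their bounds, and Lemma~\ref{lem:tread} turns this into an exponential inequality. An alteration that depends on the shocks is masked with noise, so that it reveals little about them. General interaction functions are reduced to piecewise linear ones by random rounding.

\section{Proofs in Section \ref{sec:unique}}

Put $M=I-W$ and $B=\exp(\kappa(L+2))$. Write $D(\cdot\,\|\,\cdot)$ for relative entropy. We use its chain rule and the standard inequality
\begin{equation}\label{eq:DV}
\E_PF\le D(P\,\|\,Q)+\log\E_Q\exp F
\end{equation}
for bounded $F$ \citep[Chapter 4]{BLM13}. Both parts of Theorem~\ref{thm:main} follow from one statement.

\begin{proposition}\label{prop:general}
Let Assumption~\ref{as:net} hold, and let $\rho$ be a density as in Assumption~\ref{as:shock}. Suppose that the law $\nu$ of $\e$ has $D(\nu\,\|\,\rho)\le nH$, and that translating one coordinate of $\e$ by $s$ changes the probability of any event by at most $\kappa|s|$. Then, for $1\le p\le2$ and $\eta>0$,
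\[
\E\Delta_p(\eta)\le CB^2\big(\eta^{p/(p+1)}+H\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $\nu=\rho$ and $H=0$. The translation condition holds because $\int|\partial_i\rho|\le\kappa$.

For (ii), condition on the arbitrary part, so that $\nu$ is Gaussian with covariance $\sigma^2I$. Put $b=\sqrt{2\log(1/\eta)}\ge1$. Let $V(s)=s^2/2$ for $|s|\le b$ and $V(s)=b|s|-b^2/2$ otherwise. Let $\rho$ be the product of densities proportional to $\exp(-V(s/\sigma))$, centered at the mean of $\nu$. It satisfies Assumption~\ref{as:shock} with $\kappa=b/\sigma$. Since $V(s)\le s^2/2$ and $\int\exp(-V)\le\sqrt{2\pi}+2\eta$, we have $D(\nu\,\|\,\rho)\le n\eta$. The translation condition holds because $\kappa\ge1/\sigma$. Apply the proposition with $H=\eta$.
\end{proof}

In proving Proposition~\ref{prop:general}, we may assume that $vMv^\top>0$ for $v\ne0$. Indeed, an equilibrium $y$ for $(W,\e+\delta)$ is an equilibrium for $(W-\tau I,\e+\delta+\tau y)$. We can therefore apply the result with $L+\tau$ and $\eta+\tau$, and let $\tau\downarrow0$.

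Define the curves $\Gamma_i=\{(f_i(z),z-f_i(z)):z\in\R\}$. Both coordinates increase with $z$. A vector $x$ is an equilibrium if and only if, for some $q$,
\begin{equation}\label{eq:curve}
xM+q=\e,\qquad (x_i,q_i)\in\Gamma_i\quad\text{for all }i.
\end{equation}
If $xM+q=\e$ and $x'M+q'=\e'$, then
\begin{equation}\label{eq:mono}
\ip{x-x'}{\e-\e'}=(x-x')M(x-x')^\top+\sum_i(x_i-x_i')(q_i-q_i').
\end{equation}
For solutions of \eqref{eq:curve}, every term on the right is non-negative. Hence the solution is unique for every $\e$, the state $x$ is Lipschitz in $\e$, and $x_i$ is increasing in $\e_i$.

\subsection{Staircase Networks}
Fix $h>0$. A \emph{staircase} is given by an offset $\omega\in\R$ and an increasing sequence $(a_k)_{k\in\Z}$ in $[0,1]$. It is the union of the \emph{treads} and the \emph{risers}
\[
[a_k,a_{k+1}]\times\{\omega+kh\},\qquad \{a_k\}\times(\omega+(k-1)h,\ \omega+kh).
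\]
It is the curve of an interaction function with slope one on treads and zero on risers. Put $\varphi(q)=a_{k+1}-a_{k-1}$ for $q\in(\omega+(k-1)h,\omega+kh)$, and $\varphi(\omega+kh)=0$. Then $0\le\varphi\le1$ and $\int\varphi\le2h$. If $(x,q)$ is on a riser and $(x',q')$ is any point of the staircase, then
\begin{equation}\label{eq:phi}
|q-q'|<h\quad\Longrightarrow\quad|x-x'|\le\varphi(q).
\end{equation}

In this subsection every $\Gamma_i$ is a staircase with the same $h$, and $\Phi(q)=\sum_i\varphi_i(q_i)$. Let $S$ be the set of agents on a tread in the solution of \eqref{eq:curve}. A \emph{cell} is a product of one tread or riser for each agent. On a cell, the map $(x_S,q_{N\setminus S})\mapsto xM+q$ is affine with determinant $\det M_{SS}>0$. The images of the cells partition $\R^n$. So, when $\e$ has density $\rho$, the density of $(x_S,q_{N\setminus S})$ on each cell is
\begin{equation}\label{eq:density}
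\det(M_{SS})\,\rho(xM+q).
\end{equation}
Cells with a tread of length zero have probability zero and are ignored.

\begin{lemma}\label{lem:riser}
If $\e$ has density $\rho$, then $\E\exp\Phi(q)\le\exp(2Bhn)$.
\end{lemma}

\begin{proof}
Condition on $(x_j,q_j)$ for $j\ne i$ and on $i\notin S$. The determinant in \eqref{eq:density} is the same for all risers of agent $i$. Moving $q_i$ by at most one, with the corresponding change in $x_i$, changes $xM+q$ by at most $L+2$ in the $\ell^1$ norm. So the conditional density of $q_i$ changes by a factor of at most $B$ over distance one, and is therefore at most $B/2$. It follows that the conditional mean of $\varphi_i(q_i)$ is at most $Bh$.

If $i\in S$, then $\varphi_i(q_i)=0$. Since $\exp s\le1+2s$ on $[0,1]$, the mean of $\exp\varphi_i(q_i)$ given the other agents is at most $1+2Bh$. Apply this to one agent at a time.
\end{proof}

For $\xi\in\R^n$, let $(x,q)$ and $(x+e,q+u)$ solve \eqref{eq:curve} for the shocks $\e$ and $\e+\xi$. For $i\in S$, let $I_i\subset[0,1]$ be the interval of states of her tread. Let $d_i\le1/2$ be the distance from $x_i$ to the nearer endpoint of $I_i$. Put
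\[
U=\{i\in S:u_i=0\},\qquad T=S\setminus U.
\]

\begin{lemma}\label{lem:tread}
If $\e$ has density $\rho$ and $\xi$ is deterministic, then
\[
\E\Big[\prod_{i\in T}(1-d_i)\prod_{i\in U}\Big(1+\frac{e_i^2}{4B}\Big)\Big]\le1 .
\]
\end{lemma}

\begin{proof}
For $R\subset S$, consider the system \emph{released on $R$}:
\[
e^RM+u^R=\xi,\qquad u^R_i=0\ \ (i\in R),\qquad (x_i+e^R_i,\,q_i+u^R_i)\in\Gamma_i\ \ (i\notin R).
\]
It has at most one solution, by \eqref{eq:mono}, and it does not involve $x_R$. When the solution exists, put $T(R)=\{i\in S:u_i^R\ne0\}$, which is disjoint from $R$. Call $R$ \emph{violated} if the solution exists and $x_i+e^R_i\notin I_i$ for every $i\in R$. For $R\subset N$, define
\[
\psi_R=\prod_{i\in R}d_i\prod_{i\in T(R)}(1-d_i),\qquad
\chi_R=\prod_{i\in R}\frac{e_i^2}{4B}\prod_{i\in T}(1-d_i),
\]
with the conventions that $\psi_R=0$ unless $R$ is a violated subset of $S$, and $\chi_R=0$ unless $R\subset U$. The expectation in the lemma is $\sum_R\E\chi_R$. It suffices to prove two claims.

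\emph{Claim 1: $\sum_R\psi_R\le1$ for every $\e$.} Form a random set $A\subset S$ by including each $i$ independently with probability $d_i$. For violated $R$, the number $\psi_R$ is the probability that $R\subset A$ and $A\cap T(R)=\emptyset$. On this event, $(e^R,u^R)$ solves the system released on $A$, so $e^R=e^A$. An agent in $A\setminus R$ obeys her staircase and has $u_i^R=0$, so she remains on her tread. Hence
\[
R=\{i\in A:x_i+e_i^A\notin I_i\}.
\]
Thus $A$ determines $R$, and the events for different $R$ are disjoint.

\emph{Claim 2: $\E\chi_R\le\E\psi_R$ for every $R\subset N$.} Condition on the cell, with $R\subset S$, and on the coordinates of all agents outside $R$. This fixes the system released on $R$. If $R\subset U$, then $(e,u)$ solves that system and $|e_i|\le|I_i|$ for $i\in R$. So we may assume that the solution exists and that $|e_i^R|\le|I_i|$ on $R$, since otherwise $\chi_R=0$. The number $P=\prod_{i\in T(R)}(1-d_i)$ is fixed by the conditioning, and
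\[
\chi_R\le P\prod_{i\in R}\frac{(e_i^R)^2}{4B}.
\]

By \eqref{eq:density}, the conditional density of $x_R$ on $\prod_{i\in R}I_i$ varies by a factor of at most $B^{|R|}$. This box has volume at most one, so the density is at least $B^{-|R|}$. The set $R$ is violated exactly when each $x_i$, $i\in R$, lies in a certain interval of length $|e_i^R|$ at one end of $I_i$. On this interval $d_i$ is at least the distance to its endpoints, so the integral of $d_i$ over it is at least $(e_i^R)^2/4$. The conditional mean of $\psi_R$ is therefore at least $P\prod_{i\in R}(e_i^R)^2/(4B)$.
\end{proof}

We now allow $\xi$ to depend on $\e$.

\begin{lemma}\label{lem:entropy}
Let $(\e,\xi)$ have any joint law with $\E\|\xi\|<\infty$. Suppose that its relative entropy with respect to $\rho\otimes\mu$ is at most $D$, for some probability measure $\mu$ on $\R^n$. Then
\[
\E\|e\|^2\le8B\Big(\frac3h\,\E\ip e\xi+12Bhn+7D\Big).
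\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{i\notin U}|e_i|$, and consider $i\notin U$. If $|u_i|\ge h$, then $|e_i|\le e_iu_i/h$. If $|u_i|<h$, then at least one of her two positions is on a riser, and \eqref{eq:phi} applies. With \eqref{eq:mono}, this gives
\begin{equation}\label{eq:Y}
Y\le\ip e\xi/h+\Phi(q)+\Phi(q+u).
\end{equation}

An agent in $T$ reaches an end of her tread, so $d_i\le|e_i|$. Also $e_i^2\le|e_i|$ for all $i$. Use $1-s\ge\exp(-2s)$ and $1+s\ge\exp(s/2)$ on $[0,1/2]$. Under $\rho\otimes\mu$, Lemma~\ref{lem:tread} then yields
\[
\E\exp\Big(\frac{\|e\|^2}{8B}-3Y\Big)\le1 .
\]
Under the same measure, Lemma~\ref{lem:riser} applies to both $\Phi(q)$ and $\Phi(q+u)$, because translates of $\rho$ satisfy Assumption~\ref{as:shock}. By \eqref{eq:DV}, under the actual law,
\[
\frac{\E\|e\|^2}{8B}\le3\,\E Y+D,\qquad \E\Phi(q)+\E\Phi(q+u)\le4Bhn+2D.
\]
Combine these with \eqref{eq:Y}.
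\end{proof}

\subsection{General Networks}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Put $h=\eta^{p/(p+1)}$. Let $\omega_1,\dots,\omega_n$ be uniform on $[0,h)$ and let $G_1,\dots,G_n$ be standard Laplace, all independent of each other and of $\e$.

\emph{Step 1: rounding.} Let $z_{ik}$ be the least solution of $z-f_i(z)=\omega_i+(k-\frac12)h$. Let $\tilde\Gamma_i$ be the staircase with offset $\omega_i$ and sequence $a_k=f_i(z_{ik})$. By construction, it has two properties.
\begin{enumerate}[label=(\alph*)]
\item If $(x,q)\in\tilde\Gamma_i$, then $(x,q')\in\Gamma_i$ for some $q'$ with $|q-q'|\le h/2$.
\item Fix $(x,q)\in\Gamma_i$, and let $q+\zeta$ be the point of $\omega_i+h\Z$ nearest to $q$. Then $\zeta$ is uniform on $[-h/2,h/2]$, and $(x,q+\zeta)\in\tilde\Gamma_i$ almost surely.
\end{enumerate}
Let $X(\cdot)$ be the map from shocks to equilibrium states of this random staircase network, and put $m(\e)=\E[X(\e)\mid\e]$.

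Choose $y\in\mathcal E_p(\eta)$ farthest from $m(\e)$, together with its alteration $\delta$. The admissible pairs $(y,\delta)$ form a correspondence in $\e$ with closed graph and non-empty values in a fixed compact set, so the choice can be made measurably. Put $v=y-m(\e)$. Then $y$, $\delta$ and $v$ are functions of $\e$ alone, and
\begin{equation}\label{eq:diam}
\Delta_p(\eta)\le4\|v\|^2/n .
\end{equation}
By (b), $y=X(\e+\delta+\zeta)$ almost surely. Here $\zeta_i$ depends only on $(\e,\omega_i)$, has mean zero given $\e$, and satisfies $|\zeta_i|\le h/2$.

Let $\theta=\theta_0/B$, where $\theta_0\in(0,1)$ is an absolute constant chosen below. Define
\[
x^+=X(\e+\theta hv+hG),\qquad x^0=X(\e+2hG).
\]
Put $e^+=x^+-X(\e)$ and $e^0=x^0-X(\e)$, and write
\begin{gather*}
\alpha^2=\E\|e^+\|^2,\qquad\beta^2=\E\|e^0\|^2,\qquad\gamma^2=\E\|v\|^2,\\
Z^+=\E\ip{x^+}G=\E\ip{e^+}G,\qquad Z^0=\E\ip{x^0}G=\E\ip{e^0}G,
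\end{gather*}
with $\alpha,\beta,\gamma\ge0$. We must bound $\gamma$.

\emph{Step 2: the effect of the noise.} Given $(G,\omega)$, setting $G_i$ to zero changes the mean of $x_i^0\in[0,1]$ by at most $2\kappa h|G_i|$, by the translation condition. The resulting variable is independent of $G_i$. Since $\E G_i=0$ and $\E G_i^2=2$,
\begin{equation}\label{eq:Z0}
Z^0\le4\kappa hn\le4Bhn .
\end{equation}
By \eqref{eq:mono}, $\ip{x^0-x^+}{G-\theta v}\ge0$. Taking expectations gives
\begin{equation}\label{eq:Zplus}
Z^+\le Z^0+\theta(\alpha+\beta)\gamma .
\end{equation}

\emph{Step 3: the effect of the rounding.} We show that
\begin{equation}\label{eq:round}
|\E\ip{x^+}\zeta|\le3hZ^+ .
\end{equation}
Fix $i$ and condition on everything except $\omega_i$ and $G_i$. Write $x_i^+=F_{\omega_i}(G_i)$. Each $F_\omega$ is bounded, increasing and Lipschitz. For any two offsets,
\begin{equation}\label{eq:sandwich}
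F_\omega(s)\le F_{\omega'}(s+1).
\end{equation}
To see this, let $(x,q)$ and $(x',q')$ be the two solutions, and suppose that $x_i>x_i'$. By (a) and the monotonicity of $\Gamma_i$, we have $q_i-q_i'\ge-h$. The other agents have the same staircases in both systems. So the right side of \eqref{eq:mono} is strictly greater than $-h(x_i-x_i')$, while the left side equals this number. This contradiction proves \eqref{eq:sandwich}.

Let $\omega_i'$ be an independent copy of $\omega_i$, and put $F=F_{\omega_i'}$. Then $\E[F(G_i)\zeta_i]=0$. Applying \eqref{eq:sandwich} in both directions gives
\[
|\E[x_i^+\zeta_i]|\le\frac h2\,\E\big[F(G_i+1)-F(G_i-1)\big].
\]
Let $g$ be the Laplace density. We have $\Pr(|G_i-s|\le1)\le6g(s)$ and $\int_s^\infty tg(t)\,dt=(1+|s|)g(s)$. Hence, for fixed $F$,
\[
\E\big[F(G_i+1)-F(G_i-1)\big]\le6\int F'(s)g(s)\,ds\le6\,\E[G_iF(G_i)].
\]
Averaging and summing over $i$ proves \eqref{eq:round}.

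\emph{Step 4: upper bounds on $\alpha$ and $\beta$.} Put $Q=B^2n(h+H)$. The pair $(\e,G)$ is independent of the offsets, so we may apply Lemma~\ref{lem:entropy} for fixed offsets and then average. For $\xi=2hG$, take $\mu$ to be the law of $\xi$ and $D=nH$. With \eqref{eq:Z0}, this gives $\beta^2\le CQ$.

For $\xi=\theta hv+hG$, take $\mu$ to be the law of $hG$. A standard Laplace law shifted by $s$ has relative entropy $|s|+\exp(-|s|)-1\le s^2/2$ with respect to the unshifted law. By the chain rule we may take $D=nH+\theta^2\gamma^2/2$. Also, $\E\ip{e^+}\xi/h\le\theta\alpha\gamma+Z^+$. With \eqref{eq:Z0} and \eqref{eq:Zplus}, the lemma gives
\[
\alpha^2\le CQ+C\theta_0(\alpha+\beta)\gamma+C\theta_0^2\gamma^2 .
\]
It follows that $(\alpha+\beta)^2\le CQ+C\theta_0^2\gamma^2$, with $C$ independent of $\theta_0$. Fix $\theta_0$ so small that
\begin{equation}\label{eq:ab}
\alpha+\beta\le C\sqrt Q+\gamma/20 .
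\end{equation}

\emph{Step 5: conclusion.} Apply \eqref{eq:mono} to $x^+$ and $y=X(\e+\delta+\zeta)$:
\[
\ip{x^+-y}{\theta hv+hG-\delta-\zeta}\ge0 .
\]
We have $x^+-y=(e^+-v)+(X(\e)-m(\e))$, and the last term has mean zero given $\e$. Moreover $\E\ip yG=\E\ip y\zeta=0$. Put $\Xi=\E\sum_i|e_i^+-v_i||\delta_i|$. Taking expectations and using \eqref{eq:round},
\[
\theta h\gamma^2\le\theta h\alpha\gamma+4hZ^++\Xi .
\]
By \eqref{eq:Z0} and \eqref{eq:Zplus},
\[
\gamma^2\le5(\alpha+\beta)\gamma+CQ+CB\,\Xi/h .
\]
Then \eqref{eq:ab} gives $\gamma^2\le CQ+C_1B\,\Xi/h$ for an absolute constant $C_1$.

For $0\le s\le2$ and $t\ge0$ we have $st\le s^2/16+4t^p$, as one checks separately for $t\le1$ and $t\ge1$. Take $s=|e_i^+-v_i|$ and $t=C_1B|\delta_i|/h$, and sum over $i$. Since $[\delta]_p\le\eta$,
\[
\gamma^2\le CQ+\frac{(\alpha+\gamma)^2}{16}+CB^2n(\eta/h)^p .
\]
Finally, $(\eta/h)^p=h$, and $(\alpha+\gamma)^2\le CQ+3\gamma^2$ by \eqref{eq:ab}. Hence $\gamma^2\le CQ$, and \eqref{eq:diam} completes the proof.
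\end{proof}

\subsection{Infinite Lattices}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Let $\Lambda$ be a cube of side $\ell$. By Parseval's identity, the network restricted to $\Lambda$ satisfies Assumption~\ref{as:net} with $L=\sum_k|w(k)|$. The restriction of any equilibrium $x$ to $\Lambda$ is an equilibrium of this finite network for the alteration $\delta_j=\sum_{i\notin\Lambda}x_iw_{ij}$. Moreover,
\[
[\delta]_1\le\eta_\ell:=\ell^{-d}\sum_{j\in\Lambda}\sum_{i\notin\Lambda}|w(j-i)|\longrightarrow0 .
\]
Let $\Delta^\Lambda$ be the value of $\Delta_1(\eta_\ell)$ for the cube. By Theorem~\ref{thm:main}, $\E\Delta^\Lambda\to0$ as $\ell\to\infty$.

For (i), tile $\Z^d$ by cubes of side $\ell$. The variables $\Delta^\Lambda$ are i.i.d.\ across tiles, and they bound the mean-square difference of every pair of equilibria on their tile. By the strong law of large numbers, almost surely the upper limit of the expression in (i) is at most $2^d\,\E\Delta^\Lambda$ for all pairs at once. Let $\ell\to\infty$.

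For existence in (ii), shift the tiling uniformly at random and solve the finite network on each tile. The resulting field $x$ is jointly stationary with $\e$, and
\[
\E\big|x_0-f_0((xW)_0+\e_0)\big|\le\eta_\ell .
\]
The laws of $(x,\e)$ are tight in the product topology, and the integrand is bounded and continuous. So any weak limit as $\ell\to\infty$ is a stationary equilibrium.

Given two stationary equilibria $x$ and $y$, couple them to be conditionally independent given $\e$. The triple is stationary, so $\E(x_0-y_0)^2\le\E\Delta^\Lambda$ for every $\ell$. Hence $x=y$ almost surely. Applied to two copies of one equilibrium, this also shows that its conditional law given $\e$ is a point mass.
\end{proof}

\section{Proofs in Sections \ref{sec:statics} and \ref{sec:key}}

\begin{proof}[Proof of Corollary~\ref{cor:statics}]
We may assume that $\eta\le1$. For $y\in\mathcal Y(\eta)$, put $y'=f(yW+\e)$. Then $y'$ is an equilibrium for the alteration $\delta=(y-y')W$, and $[\delta]_1\le L\eta$. Also $[y-y']_2^2\le[y-y']_1\le\eta$. Hence
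\[
[y-x^*]_2^2\le2\eta+2\Delta_1(L\eta),
\]
and Theorem~\ref{thm:main} applies. The second statement follows by comparing $y=f'(yW'+\e')$ with $f(yW+\e)$ in each coordinate, using that $f$ is non-expansive and $y\in[0,1]^n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
For $0<s\le1$, let $x^s$ solve \eqref{eq:curve} with $M+sI$ in place of $M$. It is an equilibrium of the original network for the alteration $-sx^s$. Theorem~\ref{thm:main} with $p=2$ gives
\begin{equation}\label{eq:reg}
\E[x^s-x^*]_2^2\le Ks^{2/3}.
\end{equation}

For (i), put $\ell=L+2$ and $s=\ell\sqrt{(\log t)/t}$. The claim is trivial if $s>1$. Otherwise, $M+sI$ has operator norm at most $\ell$. Put $\tau=s/\ell^2$, and let $\hat f_i$ send $x+\tau q$ to $x$ for $(x,q)\in\Gamma_i$. This is a non-expansive map from $\R$ to $[0,1]$. The map
\[
x\mapsto\hat f\big(x-\tau x(M+sI)+\tau\e\big)
\]
fixes $x^s$, and it multiplies squared Euclidean distances by at most $1-2\tau s+\tau^2\ell^2=1-s^2/\ell^2$. Let $x^{(t)}$ be its $t$-th iterate from zero. Each iteration passes information along one link, and
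\[
[x^{(t)}-x^s]_2^2\le\exp(-ts^2/\ell^2)=1/t.
\]
Combine this with \eqref{eq:reg}.

For (ii), \eqref{eq:mono} shows that $x^s$ is $s^{-1}$-Lipschitz in $\e$. So $\operatorname{Var}(\bar x^s)\le\sigma^2/(ns^2)$, and
\[
\operatorname{Var}(\bar x^*)\le\frac{2\sigma^2}{ns^2}+Ks^{2/3}.
\]
Take $s=n^{-3/8}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:key}]
Every equilibrium $y$ obtained by removing at most $k$ agents belongs to $\mathcal Y(k/n)$. Since $|\bar y-\bar x^*|\le[y-x^*]_2$, the result follows from Corollary~\ref{cor:statics} and Jensen's inequality.
\end{proof}

\end{document}
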